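# Narrow but Linear: How Training Discovers Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders presuppose that a network stores more features than it has neurons, and stores them linearly. Identifiability theory derives linearity when the width reaches the rank of the true logits. Theories of superposition cover narrower layers, but assume linearity. We derive both properties from training. A classifier with an *arbitrary nonlinear encoder* of width $m$ is trained by cross-entropy with an energy penalty, on data with $k$ active latents out of $n$ and logits of full rank. We prove that *every local minimum* is linear in the latents up to a fraction $O(k\log(n/k)/m)$ of its variance. The learned linear map is a compressed sensing matrix, and the width threshold $k\log(n/k)$ is optimal. Once $m\ge k^2\log^3(n/k)$, every near-optimal sparse autoencoder with binary codes, fitted to the unlabeled activations, recovers the latents *up to permutation* with vanishing error. No measurement matrix is planted, and no spark or incoherence condition is assumed. We also prove a linearity criterion for general log-linear posteriors, and an inverse-width law for the optimal loss whose constant is exact in a range of widths.

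## 1 Introduction

The activations of large networks can often be approximated by sparse sums of interpretable directions, with many more directions than neurons [1]. The *superposition hypothesis* [2] explains this by positing $h\approx Az$, where $z$ is a sparse vector of latent concepts and $A$ has far more columns than rows. Yet a deep encoder could compress $z$ in countless nonlinear ways. Why should training select a linear one?

Zhou and Klindt [3] bring this tension into focus. For a posterior $\operatorname{softmax}(W^*z)$, they show that the part of an optimal encoder seen by the readout is linear when $m\ge\operatorname{rank}W^*$. Below that width, and for latents with a density, they find optimal encoders to be generically nonlinear. To obtain superposition they assume $W^*=U^*A^*$, where $A^*$ is already a compressed sensing matrix. The network then inherits a compression that the world has performed for it. This leaves out the case that motivates the hypothesis, in which every latent matters separately and there are too few neurons.

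We show that in this case the network finds the compression itself. The cause is energy efficiency, the principle that [3] uses to explain grandmother cells at full capacity.

**Contributions.** **1.** For general log-linear posteriors, we bound the nonlinearity of every local minimum by quantities that can be far smaller than the rank (Theorem 1). **2.** For sparse latents, we prove that width of order $k\log(n/k)$ forces a linear code from which the latents can be decoded (Theorem 2). **3.** We prove that sparse autoencoders identify these latents without supervision (Theorem 3). **4.** We prove that the threshold is optimal and determine the cost of superposition above it (Theorem 4).

## 2 Related Work

**Linear identifiability.** Classification recovers latents up to a linear map when the model can fit the true posterior [3–5]. Additive features also appear in multi-label neural collapse, at widths of about the number of labels or more [6]. Klindt et al. [7] propose combining identifiability with sparse coding to recover individual latents. We carry out this program in a regime where the posterior cannot be fitted.

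**Superposition and capacity.** Theories of superposition start from a linear encoder [2, 8–10]. In that setting, Liu et al. [11] find a $1/m$ loss law, and Guo et al. [12] find a critical width of order $k\log(n/k)$, through experiments and approximate calculations. The same width governs the existence of large-margin embeddings [13] and suffices for robust softmax embeddings [14]. These existence results do not determine the form of a trained encoder.

**Sparse autoencoders (SAEs).** Uniqueness theorems for dictionary learning assume a spark or restricted-isometry condition [15, 16]. Our dictionary is the output of training, so we cannot impose such a condition.

**Tools and theoretical contribution.** We treat activations as free variables [17] and use the duality between quadratic penalties and the nuclear norm [18]. Testing the Hessian along a random projection of a wide solution is an idea of Mei et al. [19]. Lemma 3 is a standard case of entropic independence [20]. Lemma 5 is a Gaussian extremal inequality for self-couplings, of the kind studied by Zou et al. [21], and we claim no novelty for it. Our contribution is to derive linear superposition, and then its unsupervised identifiability, from the training objective.

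## 3 Data Generating Processes

As in [3], latents $z\in\mathbb R^n$ generate inputs $x=g(z)$ through a continuous invertible map. We assume that $Z$ has compact support. The encoder $f$ is any continuous map into $\mathbb R^m$, so $h=f\circ g$ is an arbitrary continuous function. The true posterior over a finite label set and the model are
$$p(z)=\operatorname{softmax}(W^*z),\qquad q(z)=\operatorname{softmax}(Uh(z)+c).$$
Let $\bar p=\mathbb E\,p(Z)$. Write $|\cdot|$ for the Euclidean norm, $\|h\|^2=\mathbb E|h(Z)|^2$, and $\|U\|^2=\sum_y\bar p_y|u_y|^2$, where $u_y$ are the rows of $U$. For $\lambda>0$, the objective is
$$\mathcal L(U,h,c)=\mathbb E\,\mathrm{CE}(p,q)+\tfrac\lambda2\big(\|U\|^2+\|h\|^2\big).$$
A network is **stable** if, along every line through $(U,h,c)$, the first derivative of $\mathcal L$ vanishes and the second is non-negative. Every local minimum is stable.

### 3.1 General Setting: Any Log-Linear Posterior

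Let $\bar w=\sum_y\bar p_yw_y^*$, and assume that $p$ is not constant. A singular value decomposition of the centered logits gives
$$\langle w_y^*-\bar w,\ z-\mathbb EZ\rangle=\langle v_y,\varphi(z)\rangle,\qquad \sum_y\bar p_yv_yv_y^\top=\mathbb E\,\varphi\varphi^\top=\Sigma.$$
Here $\varphi$ is affine and centered, $\sum_y\bar p_yv_y=0$, and $\Sigma$ is positive diagonal. Put $\kappa_y(z)=\bar p_y\langle v_y,\Sigma^{-1}\varphi(z)\rangle$ and
$$N=\operatorname{Tr}\Sigma,\qquad R=\max_y|v_y|^2+\sup_z|\varphi(z)|^2,\qquad B=\sup_{y,z}\frac{|\kappa_y(z)|}{p_y(z)}.$$
Thus $N$ and $R$ measure the average and peak energy of the true model. The number $B$ is small when the whitened logits are large only on probable labels.

### 3.2 Sparse Setting: Every Latent Matters

Let $z\in\{0,1\}^n$ be the indicator of a uniformly random set $S$ of size $k\le n/2$. Put
$$\delta=k/n,\qquad \ell=\log(n/k),\qquad \omega^2=\frac{k(n-k)}{n-1}.$$
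There are $n$ labels. For $0\le t<1$, define
$$p^t(z)=\frac{1-t}{n}\mathbf 1+\frac tk z=\operatorname{softmax}(\beta_tz),\qquad \beta_t=\log\Big(1+\frac{t}{(1-t)\delta}\Big).$$
Fix $0<\tau<a<1$. The true posterior is $p=p^a$: the label names a random active latent with probability $a$, and is uniform otherwise. The centered logit matrix has the largest possible rank, $n-1$.

We set $\lambda=\tau\omega/k$, which is of order $1/\sqrt k$. Constants $C$ and $O(\cdot)$ depend only on $a$ and $\tau$ unless stated otherwise. Let $\mathcal L_m$ be the optimal objective at width $m$, and let $\mathcal L_\infty=\inf_m\mathcal L_m$.

## 4 Theory

We first show that linearity can survive below the rank. We then recover individual latents, with and without the trained readout. Finally, we determine how much width is needed.

### 4.1 Linear Identifiability Below the Rank

**Theorem 1 (Linearity).** *In the general setting, suppose that $2\lambda B\le1$ and*
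$$\varepsilon:=\frac{R}{\lambda m}+\frac{\lambda B^2}{N}\le\frac18.$$
*Then every stable network of width $m$ has $\|h\|^2\ge N/2$, and there is a matrix $A$ with*
$$\|h-A(z-\mathbb EZ)\|^2\le4\varepsilon\|h\|^2.$$

Proof in Supplement A.2.

For example, let $z$ be sparse as above, and let the classes be all conjunctions of $d$ latents, with $w_y^*=\ell\,\mathbf 1_y$ and $d$ fixed. The rank is $n-1$, but a suitable $\lambda$ gives $\varepsilon=O_d(k\ell/m+1/\ell)$.

> **TL;DR:** With an energy penalty, a bottleneck far narrower than the rank can cause almost no nonlinear distortion.

### 4.2 Beyond Linear: Recovering Individual Latents

#### 4.2.1 Path A: Learned Compressed Sensing

**Theorem 2 (Superposition).** *In the sparse setting, take any stable network of any width $m$, and let $A=U^\top/\omega$. Let $\hat z$ indicate the $k$ largest entries of $Uh(z)+c$. Then*
$$\|h-Az\|^2\le C\frac{k\ell}{m}\|h\|^2,\qquad \frac{\mathbb E|\hat z-z|^2}{k}\le C\frac{k\ell}{m},\qquad \mathcal L-\mathcal L_\infty\le C\frac{k\ell^2}{m}.$$
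*Given the readout, $\hat z$ can be computed from the linear measurements $Az$ by solving a convex program and sorting.*

Proof in Supplement A.3.

This is superposition in the strict sense. The covariance of $z$ is isotropic in $n-1$ dimensions, so no affine decoder explains more than a fraction $m/(n-1)$ of its variance.

> **TL;DR:** Once $m\gg k\log(n/k)$, every local minimum gives each latent a direction and represents an input by adding the active directions.

#### 4.2.2 Path B: Unsupervised Recovery

Now discard the labels and the readout. An SAE consists of a dictionary $D=(d_1,\dots,d_M)$ and any map $\zeta:\mathbb R^m\to\{0,1\}^M$ whose outputs have exactly $k$ ones. Its loss is reconstruction error plus a small energy penalty:
$$\mathcal E(D,\zeta)=\mathbb E|h-D\zeta(h)|^2+\frac1\ell\,\mathbb E\sum_j\zeta_j(h)|d_j|^2.$$

**Theorem 3 (Permutation identifiability).** *In the sparse setting, let $\ell\ge4$, $k^2\ell^3\le m\le n$, and $n\le M\le C_0n$. Take any stable network and any SAE with $\mathcal E\le\inf\mathcal E+C_0\|h\|^2/\ell^2$. Let $S'$ be the support of $\zeta(h(Z))$. Then there is a map $\iota:[M]\to[n]$ such that*
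$$\frac{\mathbb E\,|\iota(S')\,\triangle\,S|}{k}\le\frac{C}{\log\big(m/(k^2\ell^2)\big)},$$
*where $C$ depends only on $a,\tau,C_0$. If $M=n$, then $\iota$ can be chosen to be a permutation.*

Proof in Supplement A.4.

The error is at most $C/\log\ell$, so it vanishes as $n/k\to\infty$. In particular, SAEs fitted to independently trained networks find the same latents.

> **TL;DR:** Train a narrow classifier, then fit an SAE to its activations. Any near-optimal fit finds the latents that generated the data.

### 4.3 The Cost of Capacity Constraints

**Theorem 4 (Threshold and width law).** *In the sparse setting, put $\mu=1-a+\tau$.*

*(i) For every $m$,* $\quad\mathcal L_m\ge\log n-\dfrac{am}{k}\log\dfrac a\tau.$

*(ii) If $m/(k\ell)\to\infty$ and $m/n\to0$, then*
$$\big(\min\{\mu,2\tau\}-o(1)\big)\frac{k\ell\log(n/m)}{2m}\ \le\ \mathcal L_m-\mathcal L_\infty\ \le\ \big(\mu+o(1)\big)\frac{k\ell^2}{2m}.$$

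Proof in Supplement A.5.

Guessing uniformly has loss $\log n$, and unlimited width improves on this by $\Theta(\ell)$. By (i), every network with $m\ll k\ell$ obtains a vanishing fraction of that improvement. By Theorem 2, every stable network with $m\gg k\ell$ obtains almost all of it.

The two bounds in (ii) match when $1-a\le\tau$ and $\log(m/k)=o(\ell)$. In that range,
$$\mathcal L_m-\mathcal L_\infty\sim\frac{(1-a+\tau)\,k\log^2(n/k)}{2m}.$$

> **TL;DR:** No nonlinear encoder beats the compressed sensing threshold on this objective. Above the threshold, the excess loss falls as $1/m$.

### 4.4 Summary

| Width | Outcome in the sparse setting |
|---|---|
| $m\ll k\ell$ | Almost none of the attainable improvement |
| $m\gg k\ell$ | Linear superposition and decodable latents |
| $k^2\ell^3\le m\le n$ | SAEs also identify the latents without labels |

## 5 Limitations

**Free encoder.** Our results concern the population objective, and stability is defined in function space. We do not analyze a particular architecture, and we report no experiments. **DGP.** Theorem 1 allows real-valued, correlated latents. Theorems 2–4 use binary latents with uniform supports and one label per latent. **SAEs.** Theorem 3 uses binary codes and provides no efficient fitting algorithm. We do not know whether its width requirement or its logarithmic rate is optimal. **Approximation.** Our linearity and recovery guarantees hold on average and up to a small error. They are therefore compatible with the failure of exact linearity found in [3].

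## 6 Discussion

The rank of the true logits determines when a posterior can be fitted exactly. It does not determine when representations become linear. For sparse latents the relevant scale is $k\log(n/k)$, which can be exponentially smaller. Above this scale, an efficient encoder must superpose its features, with no compression built into the data. Energy efficiency can thus account both for the selective neurons of [3] and for the distributed codes that SAEs take apart. The next step is to treat latents of unequal frequency, where the two kinds of code may coexist in one layer.

# Supplement

## A Proofs

### A.1 General Lemmas

Write $H$ for entropy and $\psi(x)=x\log x-x+1\ge0$. A continuous family of label distributions $\pi(z)$ is *balanced* if $\mathbb E\pi=\bar p$. It is a *$\lambda$-certificate* if, in addition,
$$\mathbb E\langle x,p-\pi\rangle^2\le\lambda^2\sum_y\bar p_yx_y^2\quad\text{for every vector }x.$$

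**Lemma 1 (Duality).** *Let $\pi$ be balanced and $r=p-\pi$. Every network satisfies*
$$\mathcal L=\mathbb EH(\pi)+\mathbb E\,\mathrm{KL}(\pi\|q)-\mathbb E\langle r,Uh\rangle+\tfrac\lambda2(\|U\|^2+\|h\|^2).\tag{1}$$
*If $\pi$ is a $\lambda$-certificate, then*
$$\mathcal L\ge\mathbb EH(\pi)+\mathbb E\,\mathrm{KL}(\pi\|q)+\tfrac\lambda2\|h-U^\top r/\lambda\|^2.\tag{2}$$

*Proof.* We have $\mathrm{CE}(p,q)=H(\pi)+\mathrm{KL}(\pi\|q)-\langle r,\log q\rangle$. The normalizer of $q$ drops out because $\langle r,\mathbf 1\rangle=0$. The bias drops out in expectation because $\mathbb Er=0$. This proves (1). For (2), apply the certificate inequality to each column of $U$ to get $\|U\|^2\ge\|U^\top r/\lambda\|^2$, and complete the square. ∎

**Lemma 2 (Stable networks).** *Let $(U,h,c)$ be stable, with $s=\|h\|^2$. Then*
$$\mathbb Eq=\bar p,\quad \mathbb Eh=0,\quad \sum_y\bar p_yu_y=0,\quad \|U\|^2=s,\quad \mathcal L=\mathbb EH(q),\quad \lambda s\le I(Y;Z).$$
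*For any network $(V,\varphi,c')$ of any width, put $R=\max_y|v_y|^2+\sup_z|\varphi(z)|^2$. Then*
$$\mathbb E\langle p-q,V\varphi\rangle\le\tfrac\lambda2(\|V\|^2+\|\varphi\|^2)+Rs/m,\tag{3}$$
$$\mathcal L(U,h,c)\le\mathcal L(V,\varphi,c')+Rs/m.\tag{4}$$

*Proof.* The first-order conditions are
$$\mathbb Eq=\bar p,\qquad \lambda h=U^\top(p-q),\qquad \lambda\bar p_yu_y=\mathbb E[(p_y-q_y)h].$$
They give both centering identities and $\mathbb E\langle p-q,Uh\rangle=\lambda\|h\|^2=\lambda\|U\|^2$. Taking $\pi=q$ in (1) gives $\mathcal L=\mathbb EH(q)$. Hence $\mathbb EH(p)+\lambda s\le\mathcal L\le H(\bar p)$, which bounds $\lambda s$.

Let $\Gamma$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. Move along the line $u_y+t\Gamma v_y$, $h+t\Gamma\varphi$. The logits have first derivative $\xi_y=\langle\Gamma v_y,h\rangle+\langle u_y,\Gamma\varphi\rangle$, so stability gives
$$0\le\mathbb E\operatorname{Var}_{y\sim q}(\xi_y)-2\,\mathbb E\langle p-q,V\Gamma^\top\Gamma\varphi\rangle+\lambda(\|V\Gamma^\top\|^2+\|\Gamma\varphi\|^2).$$
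Average over $\Gamma$. We have $\mathbb E\,\Gamma^\top\Gamma=I$ and
$$\mathbb E_\Gamma\,\xi_y^2\le\tfrac2m\big(|v_y|^2|h|^2+|u_y|^2|\varphi|^2\big).$$
Since $\mathbb Eq=\bar p$, the variance term is at most $2Rs/m$. This proves (3). For (4), apply (1) to $(V,\varphi,c')$ with $\pi=q$, and use (3). ∎

**Lemma 3 (Information in the marginals).** *Let $Z$ be as in Section 3.2, let $O$ be jointly distributed with it, and let $\nu=\mathbb E[Z\mid O]$. Then*
$$\sum_y\delta\,\psi(\nu_y/\delta)=k\,\mathrm{KL}(\nu/k\,\|\,\mathbf 1/n)\le\mathrm{KL}(P_{Z\mid O}\|P_Z).$$

*Proof.* Fix $O$ and put $x=\nu/\delta$, whose entries have mean one. The first two expressions both equal $\sum_y\nu_y\log x_y$. Maclaurin's inequality gives $\mathbb E_{P_Z}\prod_{y\in S}x_y\le1$. Apply the variational formula for KL to the function $\sum_{y\in S}\log x_y$. ∎

### A.2 Linearity (Theorem 1)

**1. An affine certificate.** For $0<t\le1/B$, let $\pi_t=p-t\kappa$. Since $\sum_y\kappa_y=0$ and $\mathbb E\kappa=0$, this is a balanced family of distributions. It is a $t$-certificate, because Bessel's inequality gives
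$$\mathbb E\langle x,\kappa\rangle^2=\Big|\Sigma^{-1/2}\sum_y\bar p_yx_yv_y\Big|^2\le\sum_y\bar p_yx_y^2.$$
Moreover, $\mathbb E\langle\kappa,\log p\rangle=\operatorname{Tr}\Sigma=N$, and $\mathrm{KL}(\pi_t\|p)\le\chi^2(\pi_t\|p)\le t^2B^2$. Therefore
$$\mathbb EH(\pi_t)\ge\mathbb EH(p)+tN-t^2B^2.$$

**2. Comparison with the true model.** With a suitable bias, the pair $(V,\varphi)$ of Section 3.1 predicts $p$ exactly. By (4),
$$\mathcal L\le\mathbb EH(p)+\lambda N+Rs/m.$$
Combining this with (2) for $\pi_\lambda$ yields
$$\|h-U^\top\kappa\|^2\le2\lambda B^2+\frac{2Rs}{\lambda m}.$$

**3. The code has enough energy.** Apply (2) with penalty $2\lambda$ and certificate $\pi_{2\lambda}$. This gives $\mathcal L+\lambda s\ge\mathbb EH(p)+2\lambda N-4\lambda^2B^2$. Together with Step 2,
$$s\Big(1+\frac R{\lambda m}\Big)\ge N-4\lambda B^2.$$
Hence $s\ge(1-4\varepsilon)N\ge N/2$, and the bound in Step 2 is at most $4\varepsilon s$. Finally, $U^\top\kappa$ is linear in $z-\mathbb EZ$. ∎

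**The conjunction example.** Let $d\le n/2$ and $\gamma_j=j(n-j)/(n(n-1))$. By symmetry $\bar p$ is uniform, $\Sigma=\ell\sqrt{\gamma_d\gamma_k}\,I_{n-1}$, and $R=2N=\Theta(\ell\sqrt{dk})$. With $j=|y\cap S|$,
$$\kappa_y=\bar p_y\frac{j-d\delta}{\sqrt{\gamma_d\gamma_k}},\qquad p_y\ge2^{-d}\,\bar p_y\,\delta^{-j}.$$
The second bound follows by applying Maclaurin's inequality to the normalizer. Since $|j-d\delta|\,\delta^j\le d\delta$, we obtain $B\le2^{d+1}\sqrt{dk}$. The choice $\lambda=2^{-d-2}/\sqrt{dk}$ gives the stated $\varepsilon$.

### A.3 Superposition (Theorem 2)

For the rest of the supplement, put
$$\bar z=z-\delta\mathbf 1,\quad \Pi=I-\mathbf 1\mathbf 1^\top/n,\quad \pi^\circ=p^{a-\tau},\quad b=\beta_{a-\tau},\quad \mu=1-a+\tau,\quad \Delta=\mathcal L-\mathcal L_\infty.$$
Then $\operatorname{Cov}Z=(\omega^2/n)\Pi$, $|\bar z|^2=k(1-\delta)=\omega^2(n-1)/n$, and $b=\ell+O(1)$.

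**1. The wide optimum.** Since $p-\pi^\circ=\tau\bar z/k$, the covariance formula shows that $\pi^\circ$ is a $\lambda$-certificate. The network $V=\sqrt{b\omega}\,\Pi$, $\varphi=\sqrt{b/\omega}\,\bar z$, $c'=0$ predicts $\pi^\circ$. Its penalty and $\langle p-\pi^\circ,V\varphi\rangle$ both equal $\tau b(1-\delta)$. By (1) and (2), $\mathcal L_\infty=H(\pi^\circ)$.

**2. Linearity.** This wide network has $R\le2b\omega$. For a stable network, Lemma 2 gives $U^\top\mathbf 1=0$, so $U^\top(p-\pi^\circ)/\lambda=Az$. It also gives $\lambda s\le\ell$, that is, $\omega s\le k\ell/\tau$. Now (2) and (4) yield
$$\mathbb E\,\mathrm{KL}(\pi^\circ\|q)+\tfrac\lambda2\|h-Az\|^2\le\Delta\le\frac{2b\omega s}{m}\le\frac{2bk\ell}{\tau m}.\tag{5}$$
In particular, $\|h-Az\|^2\le4bks/(\tau m)$. This proves the first and third claims.

**3. Recovery.** Since $\mathcal L=\mathbb EH(q)$,
$$0\le\mathbb E\,\mathrm{KL}(q\|\pi^\circ)=-\Delta+b\,\mathbb E\langle\pi^\circ-q,z\rangle.$$
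It follows that $\mathbb E\langle p-q,\bar z\rangle\ge\tau(1-\delta)$. Let $j=|\hat z-z|^2/2$ count the missed latents. By the definition of $\hat z$,
$$\langle p-q,z-\hat z\rangle\ge\langle p,z-\hat z\rangle=aj/k.$$

Put $\eta=(a-\tau)/2$ and $w=\bar z+\eta(z-\hat z)$. Then $|w|^2=|\bar z|^2+2(\eta+\eta^2)j$, and $|w|\le(1+2\eta)|\bar z|\le2\omega$. Apply (3) with $V=\Pi$ and $\varphi=w/\omega$, and multiply by $\omega$:
$$\tau(1-\delta)+\frac{\eta a}k\mathbb Ej\ \le\ \mathbb E\langle p-q,w\rangle\ \le\ \tau(1-\delta)+\frac{\tau(\eta+\eta^2)}k\mathbb Ej+\frac{5\omega s}m.$$
Since $a-\tau-\tau\eta\ge\eta$, we conclude that $\mathbb Ej/k\le5k\ell/(\tau\eta^2m)$.

**4. Decoding from $Az$.** We have $U^\top p=(a\omega/k)Az$. By stationarity, $h(z)$ is the unique minimizer of the strictly convex function
$$v\mapsto\log\sum_ye^{\langle u_y,v\rangle+c_y}-\frac{a\omega}k\langle Az,v\rangle+\frac\lambda2|v|^2.$$
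Sorting $Uh(z)+c$ then gives $\hat z$. ∎

The remaining proofs use two further facts.

**Lemma 4 (Energy and entropy).** *Every stable network satisfies*
$$\omega s/k\ge\ell-C(1+\Delta).\tag{6}$$
*Next, let $\nu\in[0,1]^n$ have sum $k$, let $0\le\theta\le1$, and put*
$$\pi=\pi^\circ+\theta\mu(\nu-\delta\mathbf 1)/k,\qquad x_y=1+\theta(\nu_y/\delta-1).$$
*Then $\pi$ is a distribution, and with $G(x)=\int_1^x\log(e^b-1+u)\,du$,*
$$H(\pi^\circ)-H(\pi)=\frac\mu n\Big[\sum_{y\notin S}\psi(x_y)+\sum_{y\in S}G(x_y)\Big].\tag{7}$$
*If $e^b\ge2$, then $G(x_y)\le(x_y-1)_+\,\ell'$, where $\ell'=\log(e^b+e^\ell)=\ell+O(1)$.*

*Proof.* With $\eta=(a-\tau)/2$, the family $p^{a-\tau-\eta}$ is a certificate for the penalty $\lambda+\eta\omega/k$. By (2), $\mathcal L+\eta\omega s/k\ge H(p^{a-\tau-\eta})$. Since $H(p^t)=\log n-t\ell+O(1)$, this gives (6).

For (7), note that $n\pi_y=\mu x_y$ outside $S$, and $n\pi_y=\mu(e^b-1+x_y)$ on $S$. Substitute these values into the entropy. The linear terms cancel because $\sum_y(x_y-1)=0$. The bound on $G$ holds because its integrand lies in $[0,\ell']$ for $0\le u\le e^\ell$. ∎

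### A.4 Permutation Identifiability (Theorem 3)

Let $T=m/(k^2\ell^2)$, so that $4\le T\le e^\ell$. Constants may now depend on $C_0$. We may assume that $\ell$ exceeds a large constant, since otherwise the claim holds by enlarging $C$. From (5) and (6),
$$kT\Delta\le C,\qquad \|h-Az\|^2\le\frac{Cs}{k\ell^2},\qquad \frac{\omega s}k\ge\ell-C.\tag{8}$$

**1. Predicting activations costs information.** Let $O$ be any finite-valued variable jointly distributed with $Z$. Put $\nu=\mathbb E[Z\mid O]$, $I_y=\delta\psi(\nu_y/\delta)$, and $\mathcal I=\mathbb E\sum_yI_y$. We claim that
$$\omega\,\mathbb E\big\langle\mathbb E[AZ\mid O],\mathbb E[h\mid O]\big\rangle\le\Big(1+\frac C\ell\Big)\mathcal I+C-\frac{\log T}{2\ell}\,\mathbb E\sum_y(1-\nu_y)I_y.\tag{9}$$

Take $\pi$ and $x$ from Lemma 4 with $\theta=1/T$. Non-negativity of $\mathrm{KL}(\pi\|q)$ gives
$$\langle\pi-\pi^\circ,\log q\rangle\le H(\pi^\circ)-H(\pi)+\mathrm{KL}(\pi^\circ\|q).$$
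Take expectations and multiply by $kT/\mu$. The normalizer and bias cancel, so the left side becomes the left side of (9). By (5), (7), (8) and $\Pr(y\in S\mid O)=\nu_y$, the right side is at most
$$C+\mathbb E\sum_y\big[(1-\nu_y)\,\delta T\psi(x_y)+\nu_y\,\delta T\,G(x_y)\big].\tag{10}$$

For the first summand, put $\alpha=1-\log T/(2\ell)$. The function $\chi(w)=\log(1+(e^w-1)/T)$ is convex, with $\chi(0)=0$ and $\chi(\ell)\le\log(2e^\ell/T)\le\alpha\ell$. Hence $\chi(w)/w\le\alpha$ for all nonzero $w\le\ell$. The derivative of $u\mapsto T\psi(1+(u-1)/T)$ is $\chi(\log u)$, while $\psi'(u)=\log u$. Integrating from $1$ to $\nu_y/\delta$ gives
$$\delta T\psi(x_y)\le\alpha I_y.$$

For the second summand, use Lemma 4 and $I_y=\nu_y(\ell+\log\nu_y)-\nu_y+\delta$ to get
$$\nu_y\,\delta T\,G(x_y)\le\nu_y^2\ell'\le\nu_yI_y+C\nu_y^2\log(e/\nu_y).$$
We bound $\nu_y^2\log(e/\nu_y)$ in three ranges.

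- The indices with $\nu_y\le e^2\delta$ contribute at most $Ck^2\ell/n\le C$ in total.
- If $e^2\delta<\nu_y<\sqrt\delta$, then $I_y\ge\nu_y$ and $\nu_y\log(e/\nu_y)\le C/\ell$.
- If $\nu_y\ge\sqrt\delta$, then $I_y\ge\nu_y\ell/4$ and $\nu_y\log(e/\nu_y)\le1$.

The sum is therefore at most $C+(C/\ell)\sum_yI_y$. Substituting into (10) proves (9).

> **TL;DR:** Predicting one latent's worth of activation takes about $\ell$ nats. Information that leaves a latent uncertain is strictly less efficient.

**2. A good SAE predicts activations.** Use the dictionary $A$, padded with zeros, and choose the best code for each value of $h$. This does at least as well as the code $z$, so
$$\inf\mathcal E\le\|h-Az\|^2+\frac{ks}{\ell\omega^2}.$$
Since $k/\omega^2\le1+2\delta$, our SAE has $\mathcal E\le s/\ell+Cs/\ell^2$.

Let $\hat h=D\zeta(h)$, and let $J$ be a uniformly random element of $S'$. Expanding $\|h-\hat h-h/\ell\|^2\ge0$ gives
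$$\ell\mathcal E\ge2s-\frac s\ell-k\,\mathbb E\big[2\langle d_J,h\rangle-|d_J|^2\big]\ge2s-\frac s\ell-k\,\|\mathbb E[h\mid J]\|^2.$$
Also, $\hat h$ is a function of $S'$, so $\|\mathbb E[h\mid S']\|^2\ge s-\mathcal E$. Consequently,
$$\|\mathbb E[h\mid J]\|^2\ge\frac sk\Big(1-\frac C\ell\Big),\qquad \|\mathbb E[h\mid S']\|^2\ge s\Big(1-\frac C\ell\Big).$$
By Cauchy–Schwarz and (8), the left side of (9) is at least $\ell-C$ for $O=J$, and at least $k(\ell-C)$ for $O=S'$.

**3. An active SAE unit names an active latent.** Take $O=J$ and let $P_j=\Pr(j\in S')$, so that $\Pr(J=j)=P_j/k$. Given $J=j$, the law of $Z$ is its original law conditioned on $j\in S'$. Lemma 3 therefore gives $\sum_yI_y\le\log(1/P_J)$. Moreover,
$$\mathbb E\big(\log(1/P_J)-\ell\big)_+\le\mathbb E[\delta/P_J]\le M/n\le C_0.$$
Thus $\mathcal I\le\ell+C_0$. By Step 2, inequality (9) now forces
$$\mathcal I\ge\ell-C,\qquad \mathbb E\sum_y(1-\nu_y)I_y\le\frac{C\ell}{\log T}.$$
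Let $\iota(j)$ maximize $\Pr(y\in S\mid J=j)$ over $y$, with an arbitrary value for unused units. Then
$$\ell-\frac{C\ell}{\log T}\le\mathbb E\sum_y\nu_yI_y\le\mathbb E\big[\nu_{\iota(J)}\log(1/P_J)\big]\le\ell\,\Pr(\iota(J)\in S)+C_0.$$
Hence the set $W=\{j\in S':\iota(j)\notin S\}$ satisfies $\mathbb E|W|\le Ck/\log T$.

**4. Almost every active latent is named.** Apply (9) and Lemma 3 with $O=S'$. By Step 2, the entropy of the random set $S'$ satisfies $H(S')\ge k(\ell-C)$.

Let $F=S\cap\iota(S')$. The set $S'$ is determined by $W$, by $F$, and by a subset of $\iota^{-1}(F)$. By subadditivity, a random subset of at most $C_0n$ elements with expected size $t\le k$ has entropy at most $t\log(eC_0n/t)\le t\ell+Ck$. Given $F$, the last subset has entropy at most $\mathbb E|\iota^{-1}(S)|=M\delta\le C_0k$. Therefore
$$k(\ell-C)\le\ell\,(\mathbb E|W|+\mathbb E|F|)+Ck.$$
So $\epsilon:=1-\mathbb E|F|/k\le C/\log T$. The claim follows from $|\iota(S')\triangle S|\le2(k-|F|)$.

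**5. From a map to a permutation.** Let $M=n$. Latents outside the image of $\iota$ are never named, so there are at most $\epsilon n$ of them. By counting, at most $\epsilon n$ latents have several preimages. Choose a permutation that agrees with $\iota$ on every unit that is the sole preimage of its latent. This lowers $\mathbb E|F|$ by at most $\epsilon k$. ∎

### A.5 Threshold and Width Law (Theorem 4)

**Lemma 5 (Self-coupling).** *Let $Z$ have finite support, and let $X=X(Z)\in\mathbb R^m$ be centered, with $\sigma^2=\mathbb E|X|^2$. For $t>0$, put $\rho=t\sigma^2/m$. There is a symmetric coupling $(Z,Z')$ of the law of $Z$ with itself such that, with $X'=X(Z')$,*
$$t\,\mathbb E\langle X,X'\rangle-I(Z;Z')\ge\frac{m\rho^2}{2(1+\rho)}.$$

*Proof.* Let $\Phi(t)$ be the maximum of the left side over all couplings. By strict concavity the maximizer is unique, hence symmetric. It has full support, and Lagrange multipliers show that its probabilities have the form $\alpha(z)\alpha(z')e^{t\langle X,X'\rangle}$. Let $\gamma(t)=\mathbb E\langle X,X'\rangle$ under this coupling. The function $\Phi$ is convex with subgradient $\gamma$, and $\Phi(0)=0$, so $\Phi(t)=\int_0^t\gamma$.

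Let $O=X+X'+\xi/\sqrt t$, where $\xi$ is an independent standard Gaussian vector. In the joint density of $(Z,Z',O)$, the Gaussian factor cancels $e^{t\langle X,X'\rangle}$. Thus $Z$ and $Z'$ are independent and identically distributed given $O$, and $\gamma=\mathbb E|\mathbb E[X\mid O]|^2\in[0,\sigma^2]$. Cauchy–Schwarz gives
$$(\sigma^2+\gamma)^2=\big(\mathbb E\langle\mathbb E[X\mid O],O\rangle\big)^2\le\gamma\,(2\sigma^2+2\gamma+m/t).$$
Hence $\sigma^2(\sigma^2-\gamma)\le\sigma^4-\gamma^2\le\gamma m/t$, so $\gamma(t)\ge t\sigma^4/(m+t\sigma^2)$. Integrating proves the lemma. ∎

**1. The capacity bound (i).** Take any network and put $X=U^\top\bar z$, so that $\mathbb E|X|^2\le\omega^2\|U\|^2$. Let $O$ be $X$ plus independent Gaussian noise of covariance $\theta\operatorname{Cov}X$, where $\theta/(1+\theta)=\tau^2/a^2$. The linear estimator $O/(1+\theta)$ and the Gaussian entropy bound give
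$$\mathbb E|X-\mathbb E[X\mid O]|^2\le\frac{\tau^2}{a^2}\mathbb E|X|^2,\qquad I(Z;O)\le m\log\frac a\tau.$$
Let $\nu=\mathbb E[Z\mid O]$. The family $\pi=(1-a)\mathbf 1/n+a\,\mathbb E[\nu\mid Z]/k$ is balanced, and
$$U^\top(p-\pi)=\frac ak\,\mathbb E\big[X-\mathbb E[X\mid O]\ \big|\ Z\big].$$
Thus $\|U^\top(p-\pi)\|\le\lambda\|U\|$. By (1), concavity of entropy and Lemma 3,
$$\mathcal L\ge\mathbb EH(\pi)\ge\log n-\frac akI(Z;O).$$
This proves (i).

**2. The lower bound in (ii).** In this limit $\ell\to\infty$. The objective is coercive up to a common shift of the biases, so a global minimizer exists and is stable. Put
$$X=\frac{h+Az}2,\qquad \Xi=\frac{h-Az}2,\qquad \mu'=\min\{\mu,2\tau\},\qquad Q=\frac{\ell'}{\log(n/m)-1}\ge1.$$
Since $\|Az\|^2=\|U\|^2=s$, we have $\|X\|^2=s-\|\Xi\|^2$. Inequalities (5) and (6) then give $\omega\|X\|^2\ge(1-o(1))k\ell$.

Apply Lemma 5 to $X$ with $t=\omega/Q$. Put $\nu=\mathbb E[Z'\mid Z]$ and $\pi=\pi^\circ+\mu'(\nu-\delta\mathbf 1)/k$. This family is balanced, so (1) yields
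$$\mathcal L_m\ge\mathbb EH(\pi)+2\lambda\|\Xi\|^2+\frac{\mu'\omega}k\,\mathbb E\langle AZ',h(Z)\rangle.$$
By symmetry of the coupling, $\mathbb E\langle AZ',h(Z)\rangle\ge\mathbb E\langle X,X'\rangle-\|\Xi\|^2$. Since $\mu'\omega/k\le2\lambda$,
$$\mathcal L_m\ge\mathbb EH(\pi)+\frac{\mu'\omega}k\,\mathbb E\langle X,X'\rangle.$$

By concavity, $H(\pi^\circ)-H(\pi)$ is at most $\mu'/\mu$ times the value of (7) at $\theta=1$. In that expression, $G(x_y)\le Q\psi(x_y)$ whenever $x_y>n/m$. The other indices in $S$ contribute $O(k\ell/m)$ in total. Lemma 3, applied to $Z'$ with $O=Z$, gives
$$\mathbb EH(\pi)\ge\mathcal L_\infty-\frac{\mu'Q}kI(Z;Z')-O(k\ell/m).$$
In Lemma 5 we have $\rho\ge(1-o(1))k\ell/(Qm)$, and this lower bound tends to zero. Combining the last two displays,
$$\mathcal L_m-\mathcal L_\infty\ge(1-o(1))\frac{\mu'k\ell^2}{2Qm}-O(k\ell/m).$$
This is the claimed bound, because $Q\sim\ell/\log(n/m)$ and $\log(n/m)\to\infty$.

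**3. The upper bound in (ii).** Draw the rows $u_y$ independently from $\mathcal N(0,\alpha I/m)$, and set $c=0$. Let $h(z)$ be the shortest vector with $\langle u_y,h\rangle=\hat b$ for all $y\in S$. Given the rows indexed by $S$, the other logits are centered Gaussians of variance $v=\alpha|h|^2/m$. By the inverse Wishart law, $v$ is distributed as $\hat b^2k/\chi^2_{m-k+1}$. Hence
$$\bar v:=\mathbb Ev=\frac{\hat b^2k}{m-k-1},\qquad \mathbb E|v-\bar v|=o(\bar v).$$
Choose $\hat b$ as the smaller root of $\hat b=b+\bar v/2$. This root exists for $m\gg k\ell$, and it satisfies $\hat b\sim\ell$.

Let $\Lambda(x)=\log(ke^x+n-k)$, which is 1-Lipschitz, and let $p_S=\langle p,z\rangle\ge a$. By Jensen's inequality, the expected cross-entropy is at most
$$\mathbb E\big[v/2+\Lambda(\hat b-v/2)\big]-p_S\hat b\ \le\ \Lambda(b)-p_Sb+(1-a+o(1))\,\bar v/2.$$
With $\alpha=\sqrt{m\bar v}$, the expected penalty is
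$$\lambda\sqrt{m\bar v}\le\tau b+\tau\bar v/2+O(k\ell/m).$$
Step 1 of A.3 gives $\mathcal L_\infty=\Lambda(b)-p_Sb+\tau b(1-\delta)$, and $\delta b=O(k\ell/m)$. Some realization of $U$ therefore has
$$\mathcal L-\mathcal L_\infty\le(\mu+o(1))\,\bar v/2+O(k\ell/m)=(\mu+o(1))\frac{k\ell^2}{2m}.\qquad∎$$
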